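\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\alloc}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\qed}{\hfill$\square$\medskip}
\DeclareMathOperator{\diag}{diag}

\title{The Optimal Error of Semantically Constrained Memory Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Embedding tables can be compressed by letting tokens share memory in proportion to their similarity. Desai, Pan, Sun, Chou and Shrivastava showed that $d$ independent locality sensitive hash functions give any one pair of tokens the right shared fraction up to $O(\sqrt{\log(1/\delta)/d})$, with failure probability $\delta$. We determine the best guarantee that any allocation can offer. For $n$ tokens and every $\delta$ below an absolute constant, including $\delta=0$, the optimal worst-case error is
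\[
\Theta\Bigl(\min\Bigl\{1,\sqrt{\log\bigl(1+\min\{1/\delta,\;n^2/d\}\bigr)/d}\Bigr\}\Bigr),
\]
apart from a bias caused by the memory budget. In particular, accuracy $\epsilon$ on all pairs takes dimension $\Theta(\epsilon^{-2}\log(1+\epsilon n))$. The optimum is attained by coupled hash functions that keep the mean and the Chernoff bound of independent ones, even on unseen tokens. The lower bound holds for arbitrary allocations with unlimited memory. It rests on a kernel whose pairwise similarities enforce a linearity test.
\end{abstract}

\section{Introduction}

A recommendation model stores a vector of $d$ parameters for each of $n$ categorical tokens, and these vectors account for most of its size. Desai et al.~\cite{scma} proposed to read all the vectors from one array of $m$ locations, so that two tokens $u,v$ share about a $\phi(u,v)$ fraction of their coordinates. Here $\phi$ is the collision kernel of a locality sensitive hash (LSH) family. Their LSH based Memory Allocation (LMA) uses an independent hash function for each coordinate. By their main theorem \cite[Theorem 1]{scma}, the shared fraction has mean $\Gamma=\phi+(1-\phi)/m$ and variance $\Gamma(1-\Gamma)/d$, and it obeys a Chernoff bound.

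\textbf{Limits of independent hashing}: That theorem controls one pair at a time, and its error decays like $d^{-1/2}$. It leaves open how well one can do with knowledge of the tokens. An allocation need not use the given hash family at all, and it has $nd$ locations to choose against only $\binom n2$ constraints. One might therefore expect the error to fall quickly once $d$ passes $n$, as it does for Euclidean embeddings.

\textbf{Our results}: The transition in fact occurs at $d\approx n^2$, and we find the optimal rate on both sides of it.
\begin{itemize}
\item Balanced LMA (BLMA) has the mean and Chernoff bound of LMA, and its variance is at most $\kappa$ times larger, for any fixed $\kappa>1$. With probability one, it also keeps all known pairs within $O(\sqrt{\log(1+n^2/d)/d})$ of their means, which is $O(n/d)$ (Theorem~\ref{thm:upper}).
\item No allocation improves the resulting worst-case rate, whether $\delta$ is zero or a small constant (Theorem~\ref{thm:opt}).
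\item Jaccard kernels already force this rate when $d\le n^{0.99}$ or $d\ge n^3$ (Theorem~\ref{thm:jac}).
\end{itemize}
Taken alone, the existence of one allocation with the stated uniform error follows from known discrepancy bounds \cite{spencer,dntt,rr}. The new parts are the matching lower bound, and the fact that the optimum is compatible with the guarantees of LMA.

Section 2 states the problem and Section 3 collects the hashing schemes we use. Section 4 gives the general results and Section 5 treats Jaccard similarity. Section 6 discusses earlier work and credits the ideas we borrow. Complete proofs are in the appendices.

\section{Semantically Constrained Memory Allocation}

Let $V$ be a finite universe of possible tokens, and let $S\subseteq V$ be the $n\ge2$ tokens known in advance. No bound depends on $|V|$. We write $[k]=\{1,\dots,k\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The first two definitions restate those of \cite{scma}, with locations in place of one-hot rows.

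\begin{defn}[Allocation and Shared Fraction]
An allocation is a tuple $\alloc=(h_1,\dots,h_d)$ of arbitrary maps from tokens to $[m]$. Coordinate $i$ of token $v$ is stored at $h_i(v)$. The shared fraction of $u$ and $v$ is
\[
f_\alloc(u,v)=\frac1d\sum_{i=1}^d\ind{h_i(u)=h_i(v)}.
\]
\end{defn}

\begin{defn}[RSCMA Problem]
A random allocation $\alloc$ is an $(\epsilon,\delta)$-solution of Randomized Semantically Constrained Memory Allocation (RSCMA) for $\phi$ if
\[
\Pr\bigl(|f_\alloc(u,v)-\phi(u,v)|>\epsilon\bigr)\le\delta\qquad\text{for each }u,v\in S.
\]
\end{defn}

An $(\epsilon,0)$-solution exists exactly when a single allocation is $\epsilon$-accurate on all pairs.

\begin{defn}[Optimal Error]
$\epsilon^*(n,d,m,\delta)$ is the infimum of all $\epsilon$ such that every LSH kernel on $n$ tokens has an $(\epsilon,\delta)$-solution with dimension $d$ and budget $m$. The solution may depend on the kernel in any way.
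\end{defn}

With the convention $1/0=\infty$, our rate is
\[
R(N,d,\delta)=\min\left\{1,\ \sqrt{\frac{\log(1+\min\{1/\delta,\,N/d\})}{d}}\right\}.
\]
Multiplying $N$ or $\delta$ by $K\ge1$ changes $R$ by a factor of at most $\sqrt K$, because $\log(1+Kx)\le K\log(1+x)$. Also $R(N,d,\delta)\le\sqrt N/d$.

\section{Hashing Schemes}

\subsection{Locality Sensitive Hashing}
We call $\phi$ an LSH kernel if $\phi(u,v)=\Pr(l(u)=l(v))$ for some random function $l$ on the tokens \cite{charikar}.

\subsection{Uniform and Balanced Rehashing}\label{sec:rehash}
LMA sends the values of $l$ to uniform, pairwise independent locations in $[m]$. The composed map has collision probability $\Gamma=\phi+(1-\phi)/m$.

The bias can be reduced on $S$. Let $\beta=\beta(n,m)$ be the smallest fraction of the $\binom n2$ pairs that collide under a map $[n]\to[m]$. Then $\beta=0$ for $m\ge n$. Cauchy--Schwarz and a random map give, respectively,
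\[
\frac{n-m}{m(n-1)}\le\beta\le\frac1m.
\]
In \emph{balanced rehashing} we inject $l(S)$ into $[n]$ uniformly at random and then apply a map attaining $\beta$. Values outside $l(S)$ are rehashed uniformly. On $S$ the collision probability becomes $\Gamma=\phi+(1-\phi)\beta$.

\subsection{Minwise Hashing}
A Jaccard kernel assigns a nonempty finite set $D_v$ to each token and equals $J(D_u,D_v)=|D_u\cap D_v|/|D_u\cup D_v|$. It is an LSH kernel, with $l(v)$ the first element of $D_v$ in a random order \cite{broder}.

\section{Balanced LMA (BLMA): Optimal Solution to RSCMA}

BLMA draws each coordinate from the rehashed LSH family, as LMA does, but couples the $d$ draws. The coupling is provided by the following theorem.

\begin{thm}[BLMA solves RSCMA]\label{thm:upper}
Fix $1<\kappa\le8/7$. Let $h:V\to[m]$ be a random map and put $\Gamma=\Gamma(u,v)=\Pr(h(u)=h(v))$. There is a random allocation $\alloc=(h_1,\dots,h_d)$, with each $h_i$ distributed as $h$, such that for all $u,v\in V$,
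\begin{align*}
&\E f_\alloc(u,v)=\Gamma,\qquad \mathbb V(f_\alloc(u,v))\le\kappa\,\frac{\Gamma(1-\Gamma)}{d},\\
&\Pr\bigl(|f_\alloc(u,v)-\Gamma|>\eta\Gamma\bigr)\le2\exp(-d\Gamma\eta^2/3)\qquad(0<\eta\le1),\\
&\Pr\bigl(|f_\alloc(u,v)-\Gamma|>t\bigr)\le2\exp(-2dt^2/\kappa)\qquad(t>0).
\end{align*}
Moreover, with probability one,
\begin{equation}\label{eq:sure}
\max_{u,v\in S}|f_\alloc(u,v)-\Gamma(u,v)|\le C_\kappa\sqrt{\frac{\log(1+n^2/d)}{d}}\le C_\kappa\frac nd,
\end{equation}
where $C_\kappa$ depends only on $\kappa$.
\end{thm}

\noindent\textbf{Proof sketch}: We round $d$ copies of the law of $h$ to point masses by partial coloring. The rounding does not increase a potential that bounds exponential moments, and minimax turns this into a single distribution. See Appendix~\ref{app:upper}.

\noindent\textbf{Interpretation}: With uniform rehashing, the first two lines recover the guarantees of LMA, up to the factor $\kappa$ in the variance. Inequality \eqref{eq:sure} removes the failure probability on $S$, and it makes the variance there $O(n^2/d^2)$. The tail bound in \cite{scma} is stated for all $\eta>0$, but some restriction is needed for LMA too: the bound fails for $d=1$, $\phi=0$, $m=100$, $\eta=50$.

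\begin{thm}[Optimal error of RSCMA]\label{thm:opt}
There are absolute constants $c,C,\delta_0,\epsilon_0>0$ such that for all $n\ge2$, $d,m\ge1$ and $0\le\delta\le\delta_0$,
\[
\max\{c\,R(n^2,d,\delta),\ \beta-\delta\}\ \le\ \epsilon^*(n,d,m,\delta)\ \le\ C\,R(n^2,d,\delta)+\beta.
\]
BLMA attains the upper bound. The lower bound $cR(n^2,d,\delta)$ holds for a kernel whose hash functions take two values. If $0<\epsilon\le\epsilon_0$ and $m\ge\min\{n,2/\epsilon\}$, then the least $d$ at which every LSH kernel on $n$ tokens has an $(\epsilon,\delta)$-solution is
\[
\Theta\left(\frac{\log(1+\min\{1/\delta,\ \epsilon n\})}{\epsilon^2}\right).
\]
\end{thm}

\noindent\textbf{Proof sketch}: The tokens include characters of a group with about $n^2$ elements, chosen so that every character of the group is a product of two tokens. Auxiliary tokens force the coordinates of an accurate allocation to pass a linearity test, so each coordinate decodes to a group element. These $d$ elements must reproduce all the Fourier coefficients of a target distribution, which we show to be impossible below the stated error. See Appendix~\ref{app:opt}.

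\noindent\textbf{Interpretation}: The bounds match whenever $\delta\le\beta/2$ or $\beta=O(R(n^2,d,\delta))$. In particular, for every $n,d,m$,
\[
\epsilon^*(n,d,m,0)=\Theta\Bigl(\beta+\min\Bigl\{1,\sqrt{\log(1+n^2/d)/d}\Bigr\}\Bigr).
\]
Bias aside, the LMA rate $\sqrt{\log(1/\delta)/d}$ is optimal while $1/\delta\le n^2/d$. Lowering $\delta$ further costs only a constant factor in total, and for $d\ge n^2$ the optimal error is of order $n/d$.

\subsection{BLMA and New Tokens}
A draw of BLMA is a list of $d$ members of the rehashed family. A token in $V\setminus S$ is placed by evaluating them, and no existing token moves. All conclusions of Theorem~\ref{thm:upper} other than \eqref{eq:sure} apply to it.

\section{BLMA for Recommendation Systems}

The application in \cite{scma} uses a Jaccard kernel, with $D_v$ the set of samples containing $v$. Define $\epsilon_J^*$ like $\epsilon^*$, but over Jaccard kernels only. Clearly $\epsilon_J^*\le\epsilon^*$.

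\begin{thm}[Lower bound for Jaccard kernels]\label{thm:jac}
There are absolute constants $c,\delta_0>0$ such that for all $n\ge2$, $d,m\ge1$ and $0\le\delta\le\delta_0$,
\[
\epsilon_J^*(n,d,m,\delta)\ge c\max\left\{R(n,d,\delta),\ \frac{\min\{n,d^{1/3}\}}{d}\right\}.
\]
In particular, $\epsilon_J^*=\Omega(R(n^2,d,\delta))$ if $d\le n^{0.99}$ or $d\ge n^3$.
\end{thm}

\noindent\textbf{Proof sketch}: For the first term we enforce the linearity test through disjoint unions of sets. For the second we approximate the hard kernel of Theorem~\ref{thm:opt} by a Jaccard kernel. See Appendix~\ref{app:jac}.

\noindent\textbf{Interpretation}: Tables with millions of tokens and hundreds of coordinates have $d\le n^{0.99}$. In that range, even an exact optimizer with unlimited memory beats the worst-case rate of independent minwise hashing by at most a constant factor, for any $\delta\in[n^{-3},\delta_0]$.

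\section{Related Work}

\textbf{Correlated hashing:} SuperMinHash \cite{ertl} and C-MinHash \cite{cminhash,kang} lower the variance of Jaccard estimates by correlating the hash functions. They are efficient, and they are specific to minwise hashing.

\textbf{Discrepancy and rounding:} Building on Spencer \cite{spencer} and Lovett and Meka \cite{lm}, the approximate Carath\'eodory bounds of Dadush et al.~\cite{dntt} and Reis and Rothvoss \cite{rr} yield one allocation satisfying \eqref{eq:sure}. Bansal's sub-isotropic rounding \cite{bansal} combines hard constraints with Bernstein's inequality, losing a factor of at least $20$ in the stated exponent. Appendix~\ref{app:upper} follows that idea. It uses a form of a lemma of Bansal and Garg \cite{bg}, and an exponential potential in the style of Levy, Ramadas and Rothvoss \cite{lrr}.

\textbf{Dimension reduction:} For $n$ Euclidean points and distortion $1+\epsilon$, the optimal dimension is $\Theta(\min\{n,\epsilon^{-2}\log(2+\epsilon^2n)\})$. The lower bound is due to Larsen and Nelson \cite{ln} and Alon and Klartag \cite{ak}, and the upper bound to Jain \cite{jain}. Those lower bounds count bits. For allocations, such counting stops near $d=n$, since $O(n^2\log(1/\epsilon))$ bits describe the whole kernel to accuracy $\epsilon$.

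\textbf{Hadamard examples and testing:} Hadamard matrices, and their products with all sign patterns, are standard hard instances when the available vectors are prescribed; see \cite{spencer,mlvw} for the former. Lemma~\ref{lem:fourier} is a robust version of these examples. We also use the linearity test and self-correction of Blum, Luby and Rubinfeld \cite{blr}, its Fourier analysis \cite{bchks}, and the ideas of dictatorship testing \cite{bgs}, parity gadgets \cite{tssw} and testing with erasures \cite{drtv}.

\textbf{Comparison with our results:} Theorem~\ref{thm:upper} makes the loss in the exponent arbitrarily small, which is why the constant $1/3$ of LMA survives. Theorem~\ref{thm:opt} allows every partition of the tokens in every coordinate, so no list of vectors is prescribed, and it remains sharp for $d$ far above $n$. We know of no earlier lower bound of this strength for allocations.

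\section{Conclusion}

We determined the optimal worst-case rate for RSCMA and attained it while keeping the mean and Chernoff bound of LMA. Three questions remain open. Our coupling is an existence result, and we claim no running time for sampling it. For Jaccard kernels, our bounds leave a gap in part of the range $n^{0.99}<d<n^3$. Finally, we do not know whether the bias $\beta$ is necessary when it dominates $R$ and $\delta>\beta/2$.

\appendix

\section{BLMA solves RSCMA}\label{app:upper}

Theorem~\ref{thm:upper} follows from a general coupling.

\begin{lem}\label{lem:coupling}
Let $p$ be a distribution on a finite set $\Omega$, let $g_1,\dots,g_N:\Omega\to[0,1]$ with $N\ge1$, and let $\kappa>1$. There is a random $(h_1,\dots,h_d)\in\Omega^d$ such that
\begin{equation}\label{eq:holder}
\E\prod_{i=1}^d\psi_i(h_i)\le\prod_{i=1}^d(\E_p\psi_i^\kappa)^{1/\kappa}\qquad\text{for all }\psi_1,\dots,\psi_d:\Omega\to(0,\infty),
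\end{equation}
and, with probability one,
\begin{equation}\label{eq:disc}
\max_j\Bigl|\sum_{i=1}^dg_j(h_i)-d\,\E_pg_j\Bigr|\le C_\kappa\sqrt{d\log(1+N/d)}.
\end{equation}
\end{lem}

We first prove the form of the lemma of \cite{bg} that we need.

\begin{lem}\label{lem:iso}
Let $W\subseteq\mathbb R^k$ be a nonzero subspace and $\kappa'=k/\dim W$. There is a finitely supported random vector $Z\in W\setminus\{0\}$ with mean zero such that $\E\ip bZ^2\le\kappa'\sum_ib_i^2\,\E Z_i^2$ for all $b\in\mathbb R^k$.
\end{lem}

\noindent\textbf{Proof.} It suffices to find $U\succeq0$ with trace one, range in $W$, and $U\preceq\kappa'\diag U$. Given its spectral decomposition $U=\sum_j\lambda_ju_ju_j^\top$, take $Z=\sum_j\pm\sqrt{\lambda_j}\,u_j$ with independent uniform signs.

Suppose there is no such $U$. By minimax, some $Q\succeq0$ has $\ip{Q}{U-\kappa'\diag U}>0$ for every $U\succeq0$ with trace one and range in $W$. Thus $Q-\kappa'\diag Q$ is positive definite on $W$. After adding a small multiple of the identity to $Q$, we may assume that $D=\diag Q$ is invertible. Then $D^{-1/2}QD^{-1/2}\succeq0$ has at least $\dim W$ eigenvalues larger than $\kappa'$. Its trace is $k=\kappa'\dim W$, a contradiction. \qed

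Put $\theta=1/\kappa$ and $\alpha=(1-\theta)/6$. A \emph{state} is a tuple $y=(y_1,\dots,y_d)$ of probability vectors on $\Omega$. Row $i$ is \emph{fractional} if $y_i$ is not a point mass. For a tuple $w$ of $d$ positive functions on $\Omega$, define
\[
F_w(y)=\prod_i\ip{y_i}{w_i}^\theta,\qquad G_j(y)=\sum_i\ip{y_i}{g_j},\qquad
\Delta(k)=\sqrt{\frac{8k}{\alpha}\max\Bigl\{0,\log\frac{2N}{\alpha k}\Bigr\}}.
\]

\begin{lem}\label{lem:half}
Let $F$ be a finite nonnegative combination of functions $F_w$, and let the state $x$ have $k\ge2/\alpha$ fractional rows. There is a state $y$ with at most $k/2$ fractional rows such that $F(y)\le F(x)$ and $|G_j(y)-G_j(x)|\le\Delta(k)$ for all $j$.
\end{lem}

\noindent\textbf{Proof.} Write $\Delta=\Delta(k)$, $\lambda=\alpha\Delta/(4k)$, and
\[
\Lambda(y)=\log\sum_{j=1}^N\sum_{s=\pm1}\exp\bigl(s\lambda(G_j(y)-G_j(x))\bigr).
\]
Consider the states that agree with $x$ on its nonfractional rows and satisfy
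\begin{equation}\label{eq:feas}
F(y)\le F(x),\qquad \max_j|G_j(y)-G_j(x)|\le\Delta,\qquad \Lambda(y)\le\log(2N)+\frac{\lambda^2}{\alpha}\|y-x\|_2^2.
\end{equation}
They form a compact set containing $x$. Let $y$ maximize $\|y-x\|_2$ on this set. Suppose, for a contradiction, that $y$ has $k'>k/2$ fractional rows.

Call $j$ tight if $|G_j(y)-G_j(x)|=\Delta$. At most $\alpha k$ indices are tight. Indeed, if $\Delta=0$ then $N\le\alpha k$. If $\Delta>0$, then $\|y-x\|_2^2\le2k$ shows that the number of tight indices is at most
\[
e^{\Lambda(y)-\lambda\Delta}\le2Ne^{2\lambda^2k/\alpha-\lambda\Delta}=2Ne^{-\alpha\Delta^2/(8k)}=\alpha k.
\]

For each fractional row choose distinct $\omega,\omega'$ in the support of $y_i$, and let $v_i=e_\omega-e_{\omega'}$. For small $\xi\in\mathbb R^{k'}$, let $y(\xi)$ be the state obtained by adding $\xi_iv_i$ to these rows. The Hessian of $\Lambda(y(\xi))$ at $0$ is $\lambda^2$ times the covariance matrix of a distribution on the vectors $\pm(\ip{v_i}{g_j})_i\in[-1,1]^{k'}$. It is positive semidefinite with trace at most $\lambda^2k$, so at most $\alpha k$ of its eigenvalues exceed $\lambda^2/\alpha$.

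Let $W\subseteq\mathbb R^{k'}$ be the subspace orthogonal to the corresponding eigenvectors, and to the gradients at $0$ of $\Lambda(y(\xi))$, of $\|y(\xi)-x\|_2^2$, and of $G_j(y(\xi))$ for all tight $j$. Its codimension is at most
\[
2\alpha k+2\le3\alpha k<(1-\theta)k'.
\]
Lemma~\ref{lem:iso} therefore gives $Z\in W\setminus\{0\}$ with $\kappa'<\kappa$.

For every value $\xi$ of $Z$ and small $t>0$,
\[
\|y(t\xi)-x\|_2^2=\|y-x\|_2^2+2t^2\|\xi\|_2^2,\qquad
\Lambda(y(t\xi))\le\Lambda(y)+\frac{\lambda^2t^2}{2\alpha}\|\xi\|_2^2+O(t^3).
\]
So $y(t\xi)$ satisfies the third constraint of \eqref{eq:feas} when $t$ is small. (If $\lambda=0$, that constraint always holds.) It satisfies the second because the tight $G_j$ do not change.

For the first constraint, fix a term $F_w$ of $F$ and put $a_i=tZ_i\ip{v_i}{w_i}/\ip{y_i}{w_i}$. Then
\[
\frac{F_w(y(tZ))}{F_w(y)}=\prod_i(1+a_i)^\theta
=1+\theta\sum_ia_i+\frac{\theta^2}{2}\Bigl(\sum_ia_i\Bigr)^2-\frac\theta2\|a\|_2^2+O(\|a\|_2^3).
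\]
By Lemma~\ref{lem:iso}, the expectation is at most $1-\bigl(\frac\theta2(1-\theta\kappa')-O(t)\bigr)\E\|a\|_2^2$. This is at most $1$ for small $t$, since $\theta\kappa'<1$. There are finitely many terms, so $\E F(y(tZ))\le F(y)$ for small $t$. Hence some value $y(t\xi)$ satisfies all of \eqref{eq:feas} and lies farther from $x$ than $y$ does, a contradiction. \qed

\noindent\textbf{Proof of Lemma~\ref{lem:coupling}.} Fix $F$ as in Lemma~\ref{lem:half} and start from $\mathbf p=(p,\dots,p)$. Apply that lemma until fewer than $2/\alpha$ rows are fractional. The function $F$ is concave in each row separately. By Jensen's inequality, the remaining rows can be replaced one at a time by point masses without increasing $F$. This last stage changes each $G_j$ by at most $2/\alpha$.

To sum the earlier errors, put $B=2N/\alpha$ and $k_*=\min\{d,B\}$. Rounds with $k>k_*$ have $\Delta(k)=0$. The other rounds, numbered $i=0,1,\dots$, have $k\le2^{-i}k_*$. The function $k\log(1+B/k)$ is increasing, and $B/k_*\ge1$ gives $\log(1+2^iB/k_*)\le(1+i)\log(1+B/k_*)$. The errors therefore sum to at most
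\[
\sqrt{\frac8\alpha\,k_*\log(1+B/k_*)}\ \sum_{i\ge0}\sqrt{(1+i)2^{-i}}\le\frac C\alpha\sqrt{d\log(1+N/d)}.
\]
This bound absorbs the term $2/\alpha$, since $d\log(1+N/d)\ge\log2$.

Let $\mathcal G\subseteq\Omega^d$ be the set of tuples satisfying \eqref{eq:disc} with $C_\kappa=C/\alpha$, viewed as states. We have shown that for every $F$, some $\mathbf h\in\mathcal G$ has $F(\mathbf h)\le F(\mathbf p)$. By the minimax theorem, for any finite collection of $w$ there is a distribution on $\mathcal G$ with $\E F_w(\mathbf h)\le F_w(\mathbf p)$ throughout the collection. The distributions on $\mathcal G$ form a compact set, so one distribution works for all $w$. Taking $w_i=\psi_i^\kappa$ gives \eqref{eq:holder}. \qed

\noindent\textbf{Proof of Theorem~\ref{thm:upper}.} Apply Lemma~\ref{lem:coupling} to the law of $h$ on $\Omega=[m]^V$, with the $\binom n2$ collision indicators of pairs in $S$ as the $g_j$. Then \eqref{eq:disc} gives \eqref{eq:sure}.

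In \eqref{eq:holder}, take one factor equal to $e^{sg}$, for an arbitrary function $g$, and the others equal to $1$. Equality holds at $s=0$, so the derivatives there agree. Thus $\E g(h_i)=\E g(h)$, and $h_i$ is distributed as $h$.

For any $u,v\in V$, write $f=f_\alloc(u,v)$. Again by \eqref{eq:holder},
\begin{equation}\label{eq:mgf}
\E e^{sdf}\le(1-\Gamma+\Gamma e^{\kappa s})^{d/\kappa}\qquad(s\in\mathbb R).
\end{equation}
The logarithms of the two sides agree to first order at $s=0$. Comparing second derivatives gives the variance bound. By Hoeffding's lemma, the right side is at most $\exp(sd\Gamma+\kappa ds^2/8)$, which gives the additive tail bound.

The right side of \eqref{eq:mgf} is also at most $\exp(d\Gamma(e^{\kappa s}-1)/\kappa)$. Markov's inequality with $\kappa s=\log(1+\eta)$ and with $\kappa s=-\eta$ bounds the upper and lower relative tails by
\[
\exp\Bigl(-\frac{d\Gamma}{\kappa}\bigl((1+\eta)\log(1+\eta)-\eta\bigr)\Bigr)\qquad\text{and}\qquad\exp\Bigl(-\frac{d\Gamma\eta^2}{2\kappa}\Bigr).
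\]
For $0<\eta\le1$,
\[
(1+\eta)\log(1+\eta)-\eta=\eta^2\int_0^1\frac{1-r}{1+r\eta}\,dr\ge(2\log2-1)\eta^2>\frac8{21}\eta^2.
\]
Since $\kappa\le8/7$, each tail is at most $\exp(-d\Gamma\eta^2/3)$. \qed

\section{Optimal error of RSCMA}\label{app:opt}

For $y,z\in\F_2^q$ let $\chi_y(z)=(-1)^{y\cdot z}$. For a distribution $\mu$ on $\F_2^q$ let $\hat\mu(y)=\E_\mu\chi_y$. A random tuple $(z_1,\dots,z_d)$ with empirical distribution $\nu$ is an \emph{$(\epsilon,\delta)$-sample} of $\mu$ if
\[
\Pr\bigl(|\hat\nu(y)-\hat\mu(y)|>\epsilon\bigr)\le\delta\qquad\text{for every }y\in\F_2^q.
\]
The $z_i$ may be dependent and may lie outside the support of $\mu$. We first prove a lower bound for samples, and then extract a sample from any allocation.

\subsection{A distribution with no accurate sample}

\begin{lem}\label{lem:far}
Let $T=2^t$ with $t\ge0$, and let $c_0=10^{-5}$. There is $a\in[0,1]^{\F_2^t}$ with the following property. For every nonnegative integer vector $b$ with $\sum_\omega b_\omega\le4T$, more than $T/2$ of the $y\in\F_2^t$ satisfy
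\[
\Bigl|\sum_\omega(b_\omega-a_\omega)\chi_y(\omega)\Bigr|\ge c_0\sqrt T.
\]
\end{lem}

\noindent\textbf{Proof.} Choose $a$ uniformly. Its density is at most $(2\pi e)^{T/2}$ times the standard Gaussian density. For Gaussian $a$, the variables $T^{-1/2}\sum_\omega a_\omega\chi_y(\omega)$ are independent standard Gaussians. Each lies in a given interval of length $2c_0$ with probability at most $c_0$.

So for fixed $b$ and a fixed set of at least $T/2$ values of $y$, the inequality fails on the whole set with probability at most $(2\pi ec_0)^{T/2}$. There are $\binom{5T}{T}\le32^T$ vectors $b$ and at most $2^T$ sets. Finally, $64^T(2\pi ec_0)^{T/2}<1$. \qed

\begin{lem}\label{lem:fourier}
Let $L\ge1$ and $t\ge0$ be integers and $T=2^t$, with $LT\le d$ and $L+t\le q$. There is a distribution $\mu$ on $\F_2^q$ with $\mu(0)\ge1-LT/d$ such that every $(\epsilon,\delta)$-sample of $\mu$ with $\delta\le2^{-L}/20$ has
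\[
\epsilon\ge\frac{c_0L\sqrt T}{64\,d}.
\]
\end{lem}

\noindent\textbf{Proof.} We may assume $q=L+t$, by padding $\mu$ with zeros and projecting the sample. Write $z=(\zeta,\omega)\in\F_2^L\times\F_2^t$, and let $|\zeta|$ be the Hamming weight. With $a$ from Lemma~\ref{lem:far}, put $\mu(e_j,\omega)=a_\omega/d$ for $j\in[L]$, and place the remaining mass at $0$. We may assume $\epsilon d\le LT$, since otherwise the claim holds.

Call a frequency \emph{accurate} if $\hat\nu$ and $\hat\mu$ differ there by at most $\epsilon$. Let $\pi$ be the distribution of disjoint sets $\sigma,\tau\subseteq[L]$ in which each index independently joins $\sigma$, $\tau$ or neither, with equal probabilities. Identify sets with vectors, and let $\mathbf1$ be the all-ones vector. Consider three events:
\begin{enumerate}
\item[(i)] $(\mathbf1,0)$ is accurate.
\item[(ii)] The pairs $(\sigma,\tau)$ for which $(\sigma,0)$, $(\tau,0)$ and $(\sigma+\tau,0)$ are all accurate have $\pi$-measure at least $8/9$.
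\item[(iii)] For at least $3T/4$ values of $y\in\F_2^t$, all $2^L$ frequencies $(\sigma,y)$ are accurate.
\end{enumerate}
By Markov's inequality they fail with probability at most $\delta$, $27\delta$ and $4\cdot2^L\delta$. These sum to at most $18\cdot2^L\delta<1$. Fix an outcome in which all three hold.

\textbf{Few points have $|\zeta|\ge2$.} For disjoint $\sigma,\tau$, the function
\[
\tfrac14(1-\chi_\sigma(\zeta))(1-\chi_\tau(\zeta))=\tfrac14\bigl(1-\chi_\sigma(\zeta)-\chi_\tau(\zeta)+\chi_{\sigma+\tau}(\zeta)\bigr)
\]
takes values in $\{0,1\}$ and vanishes on the support of $\mu$. For the pairs in (ii), its $\nu$-mean is thus at most $3\epsilon/4$. For fixed $\zeta$ of weight $k\ge2$, its $\pi$-mean is $\frac14(1-2\cdot3^{-k}+(-3)^{-k})\ge2/9$, and the pairs in (ii) contribute at least $1/9$ of this. Integrating over those pairs gives $\nu(|\zeta|\ge2)\le27\epsilon/4\le7\epsilon$.

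\textbf{Points with $|\zeta|=1$ leave a large error.} Let $b_{j\omega}$ count the sample points equal to $(e_j,\omega)$, and put
\[
E_j(y)=\sum_\omega(b_{j\omega}-a_\omega)\chi_y(\omega).
\]
By (i), at most $LT+\epsilon d/2\le2LT$ points have $|\zeta|$ odd. So $\sum_\omega b_{j\omega}\le4T$ for at least $L/2$ indices $j$. For each such $j$, Lemma~\ref{lem:far} gives $|E_j(y)|\ge c_0\sqrt T$ for at least $T/4$ of the values $y$ in (iii). By averaging, some $y$ in (iii) has
\[
\sum_j|E_j(y)|\ge c_0L\sqrt T/8.
\]

\textbf{Two frequencies detect this error.} Choose $\sigma$ with $(-1)^{\sigma_j}E_j(y)=|E_j(y)|$ for all $j$. The function $\frac12(\chi_{(\sigma,y)}-\chi_{(\sigma+\mathbf1,y)})$ vanishes when $\zeta=0$, equals $(-1)^{\sigma_j}\chi_y(\omega)$ at $(e_j,\omega)$, and has absolute value at most $1$. By (iii), its means under $\nu$ and $\mu$ differ by at most $\epsilon$. Hence $\sum_j|E_j(y)|\le\epsilon d+7\epsilon d$, which proves the claim. \qed

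\begin{lem}\label{lem:rate}
For $q,d\ge1$ and $0\le\delta\le1/40$, there is a distribution on $\F_2^q$ all of whose $(\epsilon,\delta)$-samples have $\epsilon\ge cR(2^q,d,\delta)$.
\end{lem}

\noindent\textbf{Proof.} Put $N=2^q$. If $d\ge N/2$, apply Lemma~\ref{lem:fourier} with $L=1$ and $T=N/2$ to get $\epsilon\ge c\sqrt N/d$. Otherwise take
\[
L=\min\Bigl\{d,\ \Bigl\lfloor\log_2\frac Nd\Bigr\rfloor,\ \Bigl\lfloor\log_2\frac1{20\delta}\Bigr\rfloor\Bigr\}\ge1,
\]
and let $T$ be the largest power of two not exceeding $d/L$. Then $2^LT\le N$, so Lemma~\ref{lem:fourier} applies. We have $L\sqrt T/d\ge\sqrt{L/(2d)}\ge cR(N,d,\delta)$. \qed

\subsection{Decoding the coordinates}

An $(\epsilon,\delta)$-solution may violate a $\delta$ fraction of its constraints completely, and $\delta$ may be far larger than $\epsilon$. The next lemma keeps $\delta$ out of the decoding error.

\begin{lem}\label{lem:decode}
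Let $H=\F_2^r$ and let $x_1,\dots,x_d:H\to\{\pm1\}$ be random functions. Say that $i$ fails $(y,y')$ if $x_i(y)x_i(y')\ne x_i(y+y')$. Suppose that for each $(y,y')\in H^2$, with probability at least $1-\delta$, at most $\epsilon d$ indices fail it. Let $z_i\in H$ maximize the number of $y$ with $x_i(y)=\chi_y(z_i)$, with ties broken by a fixed rule. Then for every $y\in H$,
\[
\Pr\bigl(\#\{i:x_i(y)\ne\chi_y(z_i)\}>6\epsilon d\bigr)\le12\delta.
\]
\end{lem}

\noindent\textbf{Proof.} Fix $y$. Call a pair \emph{lost} if more than $\epsilon d$ indices fail it. By Markov's inequality, with probability at least $1-12\delta$, at most $1/8$ of all pairs are lost and at most $1/4$ of the pairs with first entry $y$ are lost. Assume this event.

Let $\tau_i$ be the fraction of all pairs that are not lost and are failed by $i$. Let $\tau_i'$ be the same fraction among pairs with first entry $y$. Both $\sum_i\tau_i$ and $\sum_i\tau_i'$ are at most $\epsilon d$.

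Let $\rho_i\le\tau_i+1/8$ be the fraction of all pairs failed by $i$. Put $\hat x_i(z)=|H|^{-1}\sum_{y'}x_i(y')\chi_{y'}(z)$. As in \cite{bchks}, Fourier expansion and Parseval's identity give
\[
1-2\rho_i=\sum_z\hat x_i(z)^3\le\max_z\hat x_i(z)=\hat x_i(z_i).
\]
So $x_i(y')\ne\chi_{y'}(z_i)$ for at most a $\rho_i$ fraction of the $y'$.

Suppose $x_i(y)\ne\chi_y(z_i)$. Then $i$ fails $(y,y')$ whenever $x_i$ agrees with the decoded character at both $y'$ and $y+y'$. Thus $\tau_i'\ge1-2\rho_i-1/4\ge1/2-2\tau_i$. In all cases, therefore,
\[
\ind{x_i(y)\ne\chi_y(z_i)}\le2\tau_i'+4\tau_i.
\]
Summing over $i$ finishes the proof. \qed

Given $\epsilon$ and $\delta$, call a random set $I\subseteq[d]$ \emph{rare} if $\Pr(|I|>C\epsilon d)\le C\delta$ for an absolute constant $C$. A union of a bounded number of rare sets is rare.

\subsection{From allocations to samples}

\begin{lem}\label{lem:rigid}
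Let $r\ge1$ and let $\mu$ be a distribution on $\F_2^{4r}$. There is an LSH kernel $\phi$ on at most $10\cdot4^r$ tokens, with two-valued hash functions and all entries at least $\mu(0)$, that has the following property. If $\phi$ has an $(\epsilon,\delta)$-solution of dimension $d$, for any budget, then $\mu$ has a $(C\epsilon,C\delta)$-sample of size $d$.
\end{lem}

\noindent\textbf{Proof.} Write $\F_2^{4r}=H_1\oplus H_2\oplus H_3\oplus H_4$, where the $H_b$ are blocks of $r$ coordinates. Let
\[
Y=(H_1+H_2)\cup(H_3+H_4),\qquad
\mathcal T=\bigcup_{b=1}^4(H_b\times H_b)\ \cup\ (H_1\times H_2)\ \cup\ (H_3\times H_4).
\]
The tokens are the following functions $\F_2^{4r}\to\{\pm1\}$, with equal functions identified:
\begin{itemize}
\item $\chi_y$ for $y\in Y$;
\item $\bar\chi_y$ for $y\in Y$, where $\bar\chi_y(0)=1$ and $\bar\chi_y(z)=-\chi_y(z)$ for $z\ne0$;
\item $w_{y,y'}=\frac12(\chi_y+\chi_{y'}+\chi_{y+y'}-1)$ for $(y,y')\in\mathcal T$.
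\end{itemize}
There are at most $(2+2+6)4^r$ of them. To hash, draw $z\sim\mu$ and send each token $v$ to $v(z)$. Let $\phi$ be the resulting kernel. All tokens equal $1$ at $z=0$, so $\phi\ge\mu(0)$.

\textbf{Identities that the allocation must respect.} At every $z$, the values of the tokens satisfy the equalities of multisets
\begin{align}
\{\chi_y,\chi_{y'},\chi_{y+y'}\}&=\{\chi_0,w_{y,y'},w_{y,y'}\}&&((y,y')\in\mathcal T),\label{eq:par}\\
\{\chi_y,\bar\chi_y\}&=\{\chi_0,\bar\chi_0\}&&(y\in Y).\label{eq:two}
\end{align}
Let $\alloc=(h_1,\dots,h_d)$ be an $(\epsilon,\delta)$-solution. Say that coordinate $i$ \emph{respects} one of these identities $\{u_j\}=\{u_j'\}$ if the multisets of locations $\{h_i(u_j)\}$ and $\{h_i(u_j')\}$ agree. The integer
\[
Q_i=\Bigl\|\sum_je_{h_i(u_j)}-\sum_je_{h_i(u_j')}\Bigr\|_2^2
\]
is zero in that case and positive otherwise. It expands into at most $36$ signed collision indicators, involving at most $15$ pairs of distinct tokens. So $d^{-1}\sum_iQ_i$ is a signed sum of values of $f_\alloc$. The same signed sum of values of $\phi$ is zero, because the identity holds at every $z$. Hence $\sum_iQ_i\le36\epsilon d$ with probability at least $1-15\delta$. Each fixed identity is therefore respected outside a rare set of coordinates.

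\textbf{Decoding.} For $y\in Y$, put $x_i(y)=1$ if $h_i(\chi_y)=h_i(\chi_0)$, and $x_i(y)=-1$ otherwise. If $i$ respects \eqref{eq:par}, then one or three of the entries on its left side have location $h_i(\chi_0)$. Hence
\begin{equation}\label{eq:lin}
x_i(y)x_i(y')=x_i(y+y').
\end{equation}
Apply Lemma~\ref{lem:decode} to each block $H_b$, and let $z_i\in\F_2^{4r}$ be the sum of the four decoded vectors. For each $y$ in a block, $x_i(y)=\chi_y(z_i)$ outside a rare set. By \eqref{eq:lin} on $H_1\times H_2$ and $H_3\times H_4$, the same holds for each $y\in Y$.

\textbf{Reading a Fourier coefficient from a pair.} Every frequency in $\F_2^{4r}$ has the form $y+y'$ with $y\in H_1+H_2$ and $y'\in H_3+H_4$. Suppose that $i$ respects \eqref{eq:two} for both $y$ and $y'$. Then $h_i(\chi_y)$ and $h_i(\chi_{y'})$ lie in $\{h_i(\chi_0),h_i(\bar\chi_0)\}$, so they coincide exactly when $x_i(y)=x_i(y')$. Thus, outside a rare set,
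\[
\ind{h_i(\chi_y)=h_i(\chi_{y'})}=\tfrac12\bigl(1+\chi_{y+y'}(z_i)\bigr).
\]
Let $\nu$ be the empirical distribution of the $z_i$. With probability at least $1-C\delta$, the value $f_\alloc(\chi_y,\chi_{y'})$ is within $C\epsilon$ of $\frac12(1+\hat\nu(y+y'))$. With probability at least $1-\delta$, it is within $\epsilon$ of $\phi(\chi_y,\chi_{y'})=\frac12(1+\hat\mu(y+y'))$. So $(z_i)$ is a $(C\epsilon,C\delta)$-sample. \qed

\subsection{Proof of Theorem~\ref{thm:opt}}

\textbf{Upper bound.} Apply Theorem~\ref{thm:upper} with $\kappa=8/7$ and the balanced rehashing of Section~\ref{sec:rehash}, so that $|\Gamma-\phi|\le\beta$ on $S$. The deviation $|f_\alloc-\Gamma|$ is always at most $1$ and obeys \eqref{eq:sure}. If $\delta>0$, it also exceeds $\sqrt{\kappa\log(2/\delta)/(2d)}$ with probability at most $\delta$. The smallest of these three bounds is at most $CR(n^2,d,\delta)$.

\textbf{Lower bound from the dimension.} A kernel on fewer than $n$ tokens can be padded with copies of a token. For $n\ge40$, let $r$ be the largest integer with $10\cdot4^r\le n$, so that $2^{4r}>(n/40)^2$. Let $C$ be the constant of Lemma~\ref{lem:rigid}, and choose $\delta_0$ with $C\delta_0\le1/40$. Take $\mu$ from Lemma~\ref{lem:rate} with $q=4r$ and failure probability $C\delta$. Every $(\epsilon,\delta)$-solution for the kernel of Lemma~\ref{lem:rigid} then has $C\epsilon\ge cR(2^{4r},d,C\delta)$. This gives $\epsilon\ge cR(n^2,d,\delta)$ with a smaller $c$.

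For $n<40$, use two tokens of similarity $1/(2d)$. Shared fractions are multiples of $1/d$, so the error is always at least $1/(2d)\ge R(n^2,d,\delta)/80$.

\textbf{Lower bound from the budget.} Take $\phi(u,v)=0$ for all $u\ne v$. In each coordinate at least a $\beta$ fraction of the pairs collide, so some pair has $\E f_\alloc\ge\beta$. An $(\epsilon,\delta)$-solution has $\E f_\alloc\le\epsilon+\delta$ for that pair.

\textbf{Optimal dimension.} The assumption on $m$ gives $\beta\le\epsilon/2$. Put $s=\epsilon n$, $d_1=\epsilon^{-2}\log(1+s)$ and $d_2=\epsilon^{-2}\log(1+1/\delta)$. Since $s\le s^2/\log(1+s)\le s(1+s)$, the function $\log(1+n^2/d)/d$ lies in $[\epsilon^2,2\epsilon^2]$ at $d=d_1$. If $\delta>0$, the function $\log(1+1/\delta)/d$ equals $\epsilon^2$ at $d=d_2$. Both functions remain nonincreasing after multiplication by $d$.

Let $d_*=\min\{d_1,d_2\}$, which is at least $1$ when $\epsilon_0$ is small. For $K\ge1$, it follows that $R(n^2,d,\delta)^2$ is at most $2\epsilon^2/K$ when $d\ge Kd_*$, and at least $\min\{1,K\epsilon^2\}$ when $d\le d_*/K$. Taking $K$ large and $\epsilon_0$ small shows that the least dimension is $\Theta(d_*)$. \qed

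\section{Lower bound for Jaccard kernels}\label{app:jac}

The sets $\{1\}$ and $[2d]$ force error $1/(2d)$. This proves Theorem~\ref{thm:jac} for bounded $n$, and it proves the second term for bounded $d$. Assume from now on that $n\ge45$ and that $\delta_0$ is small enough.

\textbf{The term $R(n,d,\delta)$.} Let $r$ be the largest integer with $45\cdot4^r\le n$, and split $\F_2^{2r}=H_1\oplus H_2$ into two blocks. Take $\mu$ from Lemma~\ref{lem:rate} with $q=2r$ and failure probability $C\delta$, where $C$ is the absolute constant obtained below. A sufficiently small perturbation makes every $\mu(z)$ positive and rational, and it costs at most a factor $2$ in that lemma.

Let $U$ be a finite set containing copies of each $z$ in proportion to $\mu(z)$. Let $A_y\subseteq U$ consist of the copies of those $z$ with $\chi_y(z)=1$. For each $(y,y')\in H_1^2\cup H_2^2\cup(H_1\times H_2)$, take as tokens all nonempty members of the Boolean algebra of subsets of $U$ generated by $A_y$ and $A_{y'}$. These include $U$ and $A_{y+y'}$. There are at most $15\cdot3\cdot4^r\le n$ tokens in all.

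Consider an $(\epsilon,\delta)$-solution for their Jaccard kernel. In coordinate $i$, write $P\sim Q$ for $h_i(P)=h_i(Q)$. For disjoint nonempty $P,Q$ in one algebra, both
\[
\ind{P\sim Q}\qquad\text{and}\qquad 1-\ind{P\sim P\cup Q}-\ind{Q\sim P\cup Q}+\ind{P\sim Q}
\]
are nonnegative integers, the second by transitivity. Both become zero when the indicators are replaced by Jaccard similarities. As in Lemma~\ref{lem:rigid}, all these expressions for a fixed algebra vanish outside a rare set of coordinates.

In a coordinate where they vanish, disjoint members never collide, and every disjoint union collides with one of its two parts. Splitting $U$ repeatedly gives an atom $P$ with $U\sim P$. A member disjoint from $P$ does not collide with $U$. A member $B\ne U$ containing $P$ does collide with $U$, since $U\setminus B$ does not. Define $x_i(y)=1$ if $A_y\sim U$, and $x_i(y)=-1$ otherwise. Then $x_i(y)$, $x_i(y')$ and $x_i(y+y')$ are the values of the three characters on $P$, so \eqref{eq:lin} holds outside a rare set.

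Apply Lemma~\ref{lem:decode} to $H_1$ and $H_2$, and then use \eqref{eq:lin} on $H_1\times H_2$. We obtain $z_i\in\F_2^{2r}$ such that, for each $y\in\F_2^{2r}$, $x_i(y)=\chi_y(z_i)$ outside a rare set. Moreover,
\[
f_\alloc(U,A_y)=\frac1d\sum_i\frac{1+x_i(y)}2,\qquad J(U,A_y)=\frac{1+\hat\mu(y)}2.
\]
So $(z_i)$ is a $(C\epsilon,C\delta)$-sample of $\mu$. Since $4^r>n/180$, we get $\epsilon\ge cR(n,d,\delta)$.

\textbf{The term $\min\{n,d^{1/3}\}/d$.} Keep the same $r$. Let $T$ be a power of two with $T\le\min\{d,2^{4r-1}\}$. Lemma~\ref{lem:fourier} with $L=1$, followed by Lemma~\ref{lem:rigid}, gives a distribution $\mu$ on $\F_2^{4r}$ and a kernel $\phi\ge1-T/d$ on at most $n$ tokens. Every $(\epsilon',\delta)$-solution for $\phi$ has $\epsilon'\ge c_1\sqrt T/d$, with an absolute constant $c_1\in(0,1]$.

Represent each token $v$ by its graph $D_v=\{(z,v(z)):z\in\F_2^{4r}\}$, and give each element $(z,\pm1)$ the weight $\frac12(\mu(z)+\ind{z=0})$. Every $D_v$ has weight $1$. With $s=1-\phi(u,v)\le T/d$, the intersection $D_u\cap D_v$ has weight $1-s/2$. The weighted Jaccard similarity is therefore
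\[
\frac{1-s/2}{1+s/2}=\phi(u,v)+\frac{s^2}{2+s}.
\]
Approximate the weights by positive rationals and replace each element by proportionally many copies. This gives an ordinary Jaccard kernel within $(T/d)^2$ of $\phi$ in every entry. Any $(\epsilon,\delta)$-solution for it has
\[
\epsilon+T^2/d^2\ge c_1\sqrt T/d.
\]
We may assume $d\ge2/c_1$. Choose the largest power of two $T$ with $T\le2^{4r-1}$ and $T^{3/2}\le c_1d/2$. Then $T\le d$ and
\[
\epsilon\ge\frac{c_1\sqrt T}{2d}\ge\frac{c\min\{n,d^{1/3}\}}{d}.
\]

\textbf{The two sharp ranges.} If $d\le n^{0.99}$, then $\log(1+n/d)\ge\log(1+n^{0.01})\ge\frac1{200}\log(1+n^2)$, so $R(n,d,\delta)\ge cR(n^2,d,\delta)$. If $d\ge n^3$, the second term equals $n/d\ge R(n^2,d,\delta)$. \qed

\end{document}
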